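\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed,xspace}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*),leftmargin=*}

\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}\xspace}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bfseries Distributed Stable Orientations through Rising Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brandt, Keller, Rybicki, Suomela, and Uitto (SPAA 2021) that a \emph{stable orientation} of a graph of maximum degree $\Delta$ can be found deterministically in $O(\Delta^4)$ rounds of the \local model. The algorithm is a single loop, with no phases and no auxiliary game, and the nodes need not know $\Delta$ or the size of the graph. The same proof finds a \emph{locally optimal semi-matching} in $O(S^4)$ rounds, improving on $O(C\cdot S^4)$, where customers have degree at most $C$ and servers at most $S$. If the nodes do know $\Delta$, a variant with an equally short analysis finds a stable orientation in $O(\Delta^3)$ rounds, and flipping edges in batches brings this down to $O(\Delta^2)$.
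\end{abstract}

\section{Introduction}

We study how fast a network can balance load among selfish customers. Every customer picks one of the servers next to it, and the outcome is a \emph{stable assignment} if no customer would find a smaller load by moving. When each customer has two options, customers are edges, servers are nodes, and the outcome is a \emph{stable orientation}.

Brandt et al.~\cite{BKRSU} proved that a stable orientation can be found in $O(\Delta^4)$ rounds in graphs of maximum degree $\Delta$, however large the graph is. Our main contribution is a simpler proof of this theorem, given in full in Section~\ref{sec:main}. The later sections are not needed for it; they show that the same point of view also leads to the better bounds in Table~\ref{tab:summary}.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Prior work & This work & Parameters we assume known & \\
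\midrule
Stable orientations & $O(\Delta^4)$ \cite{BKRSU} & $O(\Delta^4)$ & none & Thm.~\ref{thm:main}\\
 & & $O(\Delta^2)$ & $\Delta$ & Thm.~\ref{thm:quadratic}\\
Stable assignments & $O(S^5)$ \cite{CHSW}, $O(C\cdot S^4)$ \cite{BKRSU} & $O(S^4)$ & none & Thm.~\ref{thm:assign}\\
\bottomrule
\end{tabular}
\caption{Deterministic upper bounds in the \local model. The degrees of nodes, customers, and servers are at most $\Delta$, $C$, and $S$, respectively.}
\label{tab:summary}
\end{table}

\subsection{Stable orientations}

Write $(u,v)$ for an edge oriented from $u$ to $v$, and let the \emph{load} $d(v)$ be the indegree of $v$. The task is this:
\begin{framed}
\noindent Orient the graph so that every edge $(u,v)$ is \emph{happy}, meaning that $d(v)\le d(u)+1$.
\end{framed}
\noindent Flipping an unhappy edge can make other edges unhappy. The difficulty is to keep such chains of repairs short.

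\paragraph{Earlier distributed algorithms.}
Czygrinow et al.~\cite{CHSW} obtained a bound of $O(\Delta^5)$ rounds. The $O(\Delta^4)$ algorithm of Brandt et al.~\cite{BKRSU} has two layers. The inner layer solves a \emph{token dropping game}, in which tokens descend through a layered graph along edge-disjoint paths. It is analyzed by extending the path of each token with a \emph{tail} made of moves of other tokens. The outer layer orients the edges over $O(\Delta)$ phases. Each phase builds a game from the current partial orientation and translates the solution back, and a case analysis shows that stability is preserved.

\paragraph{New ideas.}
We give each node a \emph{level}, which starts at zero and climbs towards its load.
\begin{itemize}
\item The levels always satisfy the inequality that we want for the loads. When they have caught up with the loads, the orientation is therefore stable. We can start from any orientation, and there are no partial solutions to maintain.
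\item The time that a node waits on one level is at most the time that one neighbor waits on the level below, plus $\Delta^2+1$. This recurrence replaces the analysis of token paths and tails.
\end{itemize}

\subsection{Faster algorithms for known maximum degree}

If the nodes know $\Delta$, they need not wait at all. We let the levels climb in increments so small that no edge ever points upwards by more than $1/3$. Once every load is within $1$ of its level, flipping an unhappy edge cannot create another one, and a single matching finishes the job. This takes $O(\Delta^3)$ rounds, or $O(\Delta^2)$ rounds with batches.

\paragraph{Open question for future work.}
Brandt et al.\ proved a lower bound of $\Omega(\Delta)$ and conjectured $\Omega(\Delta^2)$. For known $\Delta$, our bound shows that the exponent in this conjecture cannot be raised. Can $O(\Delta^2)$ rounds also be achieved when $\Delta$ is unknown?

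\subsection{Organization of the paper}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and notation. Section~\ref{sec:main} proves the $O(\Delta^4)$ bound. Section~\ref{sec:fast} gives the faster algorithms for known $\Delta$, and Section~\ref{sec:assign} carries the proof of Section~\ref{sec:main} over to stable assignments.

\section{Related work}\label{sec:related}

\subsection{Token dropping}

Our request-and-grant step is the proposal algorithm of Brandt et al.~\cite[Section~4.1]{BKRSU}. So is the way we count it: each request leads to a flip at a neighbor of the requester, which gives a bound of $\Delta^2$. Our choice of the longest-surviving edge in Lemma~\ref{lem:wait} can be seen as a one-step version of their tails. We do not revisit their lower bounds or the token dropping game as a problem in its own right.

The closest work to Section~\ref{sec:fast} is that of Balliu, Brandt, Kuhn, and Olivetti~\cite[Section~4]{BBKO}, who solve a relaxed token dropping game on the way to edge coloring. Their nodes steadily turn active tokens into passive ones and send proposals in batches. Their Lemma~4.2 bounds the difference in passive tokens across an unused edge by counting the phases in which only the sending end is active. In Section~\ref{sec:fast} our levels play the part of their passive tokens, and we count in the same way. Their orientations are stable only up to an additive slack. We obtain exact stability by using increments much smaller than one edge, letting edges flip repeatedly in oldest-first order, and finishing with a matching.

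We know of no earlier improvement or simplification of the $O(\Delta^4)$ bound for exact stability.

\subsection{Flows, matchings, and load balancing}

Rising labels that differ by at most one along each usable edge come from the push--relabel method of Goldberg and Tarjan~\cite{GT}, and are akin to the prices in the auction algorithm of Bertsekas~\cite{Bertsekas}. Halving the batch size is a form of the excess scaling of Ahuja and Orlin~\cite{AO}. The final matching in Section~\ref{sec:fast} is computed by the standard proposal algorithm for bipartite graphs~\cite{HKP}. For load balancing with approximation guarantees and running times polylogarithmic in the size of the graph, see Assadi, Bernstein, and Langley~\cite{ABL}. Our proofs do not rely on any result cited in this section.

\section{Preliminaries}\label{sec:prelim}

We use the deterministic \local model~\cite{Linial,Peleg} on a graph with $n$ nodes and maximum degree $\Delta\ge1$. Nodes have unique identifiers and exchange messages with their neighbors in synchronous rounds, regardless of how the edges are oriented. Each node must halt and output the orientations of its edges. Except in Section~\ref{sec:fast}, the nodes know no global parameter.

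Initially every edge points to its endpoint with the larger identifier, and every node $v$ has \emph{level} $\ell(v)=0$. The \emph{excess} of $v$ is
\[
x(v)=d(v)-\ell(v).
\]
A node is \emph{heavy} if its excess is positive, and \emph{light} otherwise.

Our algorithms proceed in \emph{steps} of $O(1)$ rounds each. Loads, levels, and other local variables in a step always refer to their values at the start of that step. Any remaining choices are resolved by identifiers.

\section{Finding a stable orientation}\label{sec:main}

\begin{theorem}[Brandt et al.~\cite{BKRSU}]\label{thm:main}
A stable orientation can be found deterministically in $O(\Delta^4)$ rounds of the \local model. The nodes need not know $\Delta$ or $n$.
\end{theorem}

\paragraph{Algorithm details.}
An edge $(u,v)$ is \emph{uphill} if $\ell(u)<\ell(v)$. Every step consists of the following rules.
\begin{framed}
\begin{enumerate}[nosep]
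\item A light node with uphill edges to heavy nodes \emph{requests} one of these edges.
\item A heavy node that receives requests \emph{grants} one of them, by flipping that edge.
\item A heavy node with no incoming uphill edge \emph{rises}: its level increases by $1$.
\end{enumerate}
\end{framed}
\noindent To know when to halt, each node $v$ also keeps a counter $c(v)$, initially $\deg(v)$. In each step, a light node decrements its counter if the counter is positive and no neighbor has a larger one. A node halts when its counter is $0$. In the analysis we let the rules run forever, and we show that a node with counter $0$ never acts again.

\begin{lemma}\label{lem:inv}
The following hold throughout the execution.
\begin{enumerate}[label=(\alph*),nosep]
\item Every excess is nonnegative. Once a node has been light, each later run of consecutive steps in which it is heavy takes place on a single level.
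\item Every edge $(u,v)$ satisfies $\ell(v)\le\ell(u)+1$.
\item While a node stays on one level, it acquires no new incoming uphill edge. In particular, it grants at most $\Delta$ requests on each level.
\end{enumerate}
\end{lemma}
\begin{proof}
A light node keeps its level, loses no edge, and gains at most one. A heavy node gains no edge. It cannot both grant and rise in one step, since requested edges are uphill, so its excess falls by at most $1$. Thus the excess stays nonnegative, and after it has been $0$ it stays in $\{0,1\}$. From then on a rise makes the node light. This proves (a).

Neither end of a flipped edge rises in that step, so the edge ends up pointing to the lower level. For an edge $(u,v)$ that is not flipped, $\ell(v)-\ell(u)$ can grow only when $v$ rises, and rule~(3) allows this only if $\ell(v)\le\ell(u)$. This proves (b) and the first part of (c). The second part follows because each grant uses up an incoming uphill edge.
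\end{proof}

\begin{lemma}\label{lem:wait}
A node is heavy on level $k$ in at most $(k+1)(\Delta^2+1)$ steps.
\end{lemma}
\begin{proof}
We use induction on $k$. Consider the steps in which $v$ is heavy on level $k$. In at most one of them $v$ has no incoming uphill edge, since it then rises. Let $I$ be the set of the others. If $I$ is empty, as it is for $k=0$, we are done.

By Lemma~\ref{lem:inv}(c), the finite set of incoming uphill edges of $v$ only shrinks on level $k$. Hence one edge $(u,v)$ is uphill in all steps of $I$, and by Lemma~\ref{lem:inv}(b) we have $\ell(u)=k-1$ in all of them. By induction, $u$ is heavy in at most $k(\Delta^2+1)$ of these steps. In each remaining step of $I$, node $u$ is light and $(u,v)$ is available to it. So $u$ sends a request to some neighbor on level $k$, and that neighbor grants a request. The at most $\Delta$ neighbors of $u$ each grant at most $\Delta$ requests on level $k$, so there are at most $\Delta^2$ such steps. The total is at most $1+k(\Delta^2+1)+\Delta^2$.
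\end{proof}

\begin{lemma}\label{lem:counter}
From the moment that $c(v)=k$, node $v$ makes requests or is heavy only on levels below~$k$.
\end{lemma}
\begin{proof}
We use induction on the time at which the counter takes its value. The claim holds for the initial value, since a heavy node has $\ell(v)<d(v)\le\deg(v)$ and a requesting node has $\ell(v)\le d(v)<\deg(v)$.

Suppose that $v$ decrements its counter to $k$ in some step. Its neighbors have counters at most $k+1$, so from this step on they are heavy only on levels at most $k$. Hence $v$ makes requests only on levels below $k$. Moreover, $v$ is light in this step. It can become heavy only through a request, and by Lemma~\ref{lem:inv}(a) it then keeps its level for as long as it is heavy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A heavy node has level at most $\Delta-1$. By Lemma~\ref{lem:wait}, a node is therefore heavy in at most $T=\Delta(\Delta^2+1)$ steps per level, and it is light in one of the first $\Delta T+1$ steps. After that, by Lemma~\ref{lem:inv}(a), it is light at least once in every $T+1$ consecutive steps. In each such window the largest counter in the graph decreases, unless it is already $0$. So all counters are $0$ after $\Delta T+1+\Delta(T+1)=O(\Delta^4)$ steps.

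By Lemma~\ref{lem:counter}, a node with counter $0$ stays light and makes no requests. Its level and its edges are thus final, and its halting does not affect the execution. In the end all nodes are light, so $d(v)=\ell(v)$ everywhere by Lemma~\ref{lem:inv}(a). Lemma~\ref{lem:inv}(b) now says that every edge is happy.
\end{proof}

\section{Faster algorithms for known maximum degree}\label{sec:fast}

This section is independent of Section~\ref{sec:main}. The levels now take fractional values, and we call $\ell(v)-\ell(u)$ the \emph{gap} of the edge $(u,v)$.

\subsection{Rising without waiting}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
If all nodes know $\Delta$, a stable orientation can be found deterministically in $O(\Delta^3)$ rounds of the \local model.
\end{theorem}

\paragraph{Algorithm details.}
The \emph{age} of an edge is the number of steps since it was last flipped, or since the start if it never was. In an \emph{exchange} on a set $A$ of edges, each node requests its oldest outgoing edge in $A$, if any. Each node then flips the oldest requested edge that points to it, if any. An edge $(u,v)$ is \emph{ready} if $u$ is light, $v$ is heavy, and its gap is nonnegative. Let $\eps=1/(3\Delta^2)$.
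\begin{framed}
\noindent\textbf{Stage 1} ($3\Delta^3$ steps). Perform an exchange on the ready edges, and raise the level of every heavy node by $\eps$.

\smallskip
\noindent\textbf{Stage 2} ($\Delta$ steps). Perform an exchange on the unhappy edges.
\end{framed}
\noindent All excesses and gaps are multiples of $\eps$.

\begin{lemma}\label{lem:excess}
After Stage~1, every node has $|x(v)|\le1$.
\end{lemma}
\begin{proof}
In one step, the excess of a light node grows by $0$ or $1$. The excess of a heavy node is at least $\eps$ and falls by $\eps$ or $1+\eps$. So an excess never drops below $-1$, and once it is at most $1$ it stays so. Until then it falls by at least $\eps$ per step from an initial value of at most $\Delta$, and the stage has $\Delta/\eps$ steps.
\end{proof}

\begin{lemma}\label{lem:gap}
After Stage~1, every edge has gap at most $1/3$.
\end{lemma}
\begin{proof}
Fix an edge $e=(u,v)$ at the end of the stage, and consider the period after its last flip, or the whole stage if there was none. The gap of $e$ is at most $0$ when the period begins, because a flipped edge was ready and its new head did not rise. The gap grows only when $v$ is heavy and $u$ is light, and then by $\eps$. If such an increase results in a positive gap, then $e$ was ready. It therefore suffices to show that $e$ is ready in at most $\Delta^2$ steps of the period.

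Call an edge \emph{old} as long as it has not been flipped during the period. These are exactly the edges that are at least as old as $e$. Whenever $e$ is ready, $u$ requests an old edge $(u,w)$, and so $w$ flips an old edge, which then ceases to be old. At most $\Delta^2$ edges are incident to neighbors of $u$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
Suppose that the bounds of Lemmas~\ref{lem:excess} and~\ref{lem:gap} hold at the start of a step of Stage~2. An unhappy edge $(u,v)$ with gap $g$ satisfies $2\le d(v)-d(u)=x(v)-x(u)+g$, and hence
\begin{equation}\label{eq:unhappy}
x(v)\ge 2/3,\qquad x(u)\le-2/3,\qquad g\ge0.
\end{equation}
No node is thus both a head and a tail of unhappy edges, so the flipped edges form a matching. After its flip, an edge has gap at most $0$, and both of its ends have $|x|\le1/3$. The two bounds therefore persist, and~\eqref{eq:unhappy} shows that all edges at these two ends are now happy. No other load changes, so no edge becomes unhappy.

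A node $u$ with unhappy outgoing edges requests one of them, say $(u,w)$. Then $w$ takes part in a flip, which makes this edge happy. After $\Delta$ steps, no node has an unhappy outgoing edge.
\end{proof}

\subsection{Flipping edges in batches}

\begin{theorem}\label{thm:quadratic}
If all nodes know $\Delta$, a stable orientation can be found deterministically in $O(\Delta^2)$ rounds of the \local model.
\end{theorem}
\begin{proof}
Round $\Delta$ up to a power of two. We replace Stage~1 by one block of steps for each $m=\Delta,\Delta/2,\dots,1$, with these changes in block $m$:
\begin{itemize}[nosep]
\item a node is heavy if $x(v)>m-1$, and light otherwise;
\item a node requests its $m$ oldest ready outgoing edges and flips its $m$ oldest requested incoming edges, in each case taking all of them if there are fewer;
\item the increment is $\eps_m=m^2/(9\Delta^2)$, and the block has $2m/\eps_m=18\Delta^2/m$ steps.
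\end{itemize}
Levels and ages carry over between blocks, and excesses and gaps are always multiples of the current increment. The blocks have fewer than $36\Delta^2$ steps in total. Stage~2 is unchanged, so we only need to recover the bounds of Lemmas~\ref{lem:excess} and~\ref{lem:gap}.

\emph{Excesses.} The excess of a heavy node is at least $m-1+\eps_m$ and falls by between $\eps_m$ and $m+\eps_m$, so it stays at least $-1$. The excess of a light node does not fall and is at most $2m-1$ after the step. Hence, if all excesses are at most $4m-1$ before block $m$, they are at most $2m-1$ after it. The hypothesis holds for $m=\Delta$, and each block establishes it for the next. After the last block, $|x(v)|\le1$.

\emph{Gaps.} Define $e=(u,v)$, its period, and old edges as in Lemma~\ref{lem:gap}. As there, the final gap of $e$ is at most the sum of $\eps_m$ over the steps of the period in which $e$ is ready. We show that the sum of $m^2$ over these steps is at most $3\Delta^2$, which gives a gap of at most $1/3$.

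If $u$ requests $e$ in such a step, the request is refused, so $v$ flips $m$ old edges. Over these steps the values $m$ sum to at most $\Delta$, and their squares to at most $\Delta^2$. Otherwise $u$ requests $m$ other old edges, and we charge $m$ to each. An edge $\{u,w\}$ is granted at most once while it is old, at a charge of at most $\Delta$. Whenever it is old and refused, $w$ flips $m$ old edges, so these charges also total at most $\Delta$. The edges of $u$ are thus charged at most $2\Delta^2$ altogether.
\end{proof}

\section{Stable assignments}\label{sec:assign}

The network is now a bipartite graph of customers and servers. Each node knows its side, each customer has at least one adjacent server, and each server has at most $S$ adjacent customers. The load $d(v)$ is the number of customers assigned to server $v$. An assignment is \emph{stable}, or a \emph{locally optimal semi-matching}, if $d(v)\le d(u)+1$ whenever a customer assigned to $v$ is adjacent to $u$.

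\begin{theorem}\label{thm:assign}
A stable assignment can be found deterministically in $O(S^4)$ rounds of the \local model, whatever the degrees of the customers. The nodes need not know any global parameter.
\end{theorem}
\begin{proof}
Start from any assignment. A customer assigned to $v$ defines an arc $(u,v)$ for each of its other servers $u$; arcs of different customers are distinct. Flipping this arc reassigns the customer to $u$ and replaces all of its arcs. The servers run the algorithm of Section~\ref{sec:main} on these arcs. Two servers are neighbors if they share a customer, and $\deg(v)$ is the number of customers adjacent to $v$. Customers relay the messages and halt when all their servers have halted. We add one tie-breaking rule: of the arcs available to it, a light server requests one that has been uphill the longest.

When a customer moves from $v$ to $u$, each of its servers has level at least $\ell(v)-1=\ell(u)$, and $u$ does not rise in that step. So none of the new arcs is uphill. With this observation, the proof of Lemma~\ref{lem:inv} applies to arcs. Each grant removes a customer that has an uphill arc, so a server grants at most $S$ requests per level.

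In Lemma~\ref{lem:wait}, only the count of the neighbors of $u$ needs a new argument. Let $t$ be the first step in which $v$ is on level $k$. By Lemma~\ref{lem:inv}(c), the arc $(u,v)$ is uphill without interruption from step $t$ through all of $I$. By the tie-breaking rule, every arc that $u$ requests in $I$ was already present in step $t$. In that step $u$ had at most $S$ outgoing arcs, so its requests in $I$ go to at most $S$ servers. Thus Lemma~\ref{lem:wait} holds with $S$ in place of $\Delta$.

The proofs of Lemma~\ref{lem:counter} and Theorem~\ref{thm:main} now apply with $S$ in place of $\Delta$. All servers halt within $O(S^4)$ steps, and then $d(v)\le d(u)+1$ holds for every arc $(u,v)$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{AO}
R.~K. Ahuja and J.~B. Orlin.
A fast and simple algorithm for the maximum flow problem.
\emph{Operations Research}, 37(5):748--759, 1989.

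\bibitem{ABL}
S.~Assadi, A.~Bernstein, and Z.~Langley.
Improved bounds for distributed load balancing.
In \emph{Proc.\ DISC}, 2020. arXiv:2008.04148.

\bibitem{BBKO}
A.~Balliu, S.~Brandt, F.~Kuhn, and D.~Olivetti.
Distributed edge coloring in time polylogarithmic in $\Delta$.
In \emph{Proc.\ PODC}, 2022. arXiv:2206.00976.

\bibitem{Bertsekas}
D.~P. Bertsekas.
The auction algorithm: a distributed relaxation method for the assignment problem.
\emph{Annals of Operations Research}, 14:105--123, 1988.

\bibitem{BKRSU}
S.~Brandt, B.~Keller, J.~Rybicki, J.~Suomela, and J.~Uitto.
Efficient load-balancing through distributed token dropping.
In \emph{Proc.\ SPAA}, pages 129--139, 2021. arXiv:2005.07761.

\bibitem{CHSW}
A.~Czygrinow, M.~Han\'{c}kowiak, E.~Szyma\'{n}ska, and W.~Wawrzyniak.
On the distributed complexity of the semi-matching problem.
\emph{Journal of Computer and System Sciences}, 82(8):1251--1267, 2016. Preliminary version in \emph{Proc.\ DISC}, 2012.

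\bibitem{GT}
A.~V. Goldberg and R.~E. Tarjan.
A new approach to the maximum-flow problem.
\emph{Journal of the ACM}, 35(4):921--940, 1988.

\bibitem{HKP}
M.~Han\'{c}kowiak, M.~Karo\'{n}ski, and A.~Panconesi.
On the distributed complexity of computing maximal matchings.
In \emph{Proc.\ SODA}, 1998.

\bibitem{Linial}
N.~Linial.
Locality in distributed graph algorithms.
\emph{SIAM Journal on Computing}, 21(1):193--201, 1992.

\bibitem{Peleg}
D.~Peleg.
\emph{Distributed Computing: A Locality-Sensitive Approach}.
SIAM, 2000.

\end{thebibliography}
\end{document}
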